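# Sharp dimension dependence of the step-size range of inertial self-adaptive algorithms for split problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Promkam, Sunthrayuth, Kesornprom and Tanprayoon proved convergence of two inertial self-adaptive algorithms for the split common null-point problem when the step-size parameter is below $\mu_0=q/\kappa_q$. Here $\kappa_q$ is the smoothness constant of the dual space. We determine how far this range can be extended in $\ell_p^d$, for $p>2$ and $d\ge2$. The guarantee must cover all consistent problems of a given class and all admissible parameters, with a fixed positive lower bound on the relaxation. For split feasibility problems, the largest possible extension has exact order $1/d$. Without a constraint in the domain it has exact order $d^{-1/(p-1)}$, and the same holds for linear equations if the target space may vary. For null-point problems with variable resolvent parameters, no value above $\mu_0$ is admissible. The convergence proof allows single steps to increase the Bregman distance to a solution. The matching counterexamples use zero inertia and no relaxation.

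**Mathematics Subject Classification:** 47H05; 47J25; 65K10

**Keywords:** Split common null-point problem; Split feasibility problem; Self-adaptive algorithm; Bregman distance; Sharp step size

## 1 Introduction

Let $E$ and $F$ be real Banach spaces, $T:E\to F$ a bounded linear operator, and $A:E\to2^{E^*}$ and $B:F\to2^{F^*}$ maximal monotone operators. The *split common null-point problem* asks for a point of
$$\Omega=A^{-1}0\cap T^{-1}(B^{-1}0).$$
If $A$ and $B$ are the normal cones of closed convex sets $C$ and $Q$, then $\Omega=C\cap T^{-1}Q$. This is the *split feasibility problem* (SFP) [4]. Taking $C=E$ and a singleton $Q$ gives a linear equation.

In Hilbert spaces, Byrne et al. [3] proved weak convergence of a forward–backward scheme with step size below $2/\|T\|^2$. Schöpfer et al. [10, 11] studied Landweber and projection methods in Banach spaces, of the form
$$x_{n+1}=\Pi_CJ^{-1}\big(Jx_n-\tau T^*J_F(I-P_Q)Tx_n\big) \tag{1.1}$$
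(see Sect. 2 for notation). For a $p$-uniformly convex space $E$, the usual restriction on such schemes, used for example by Suantai et al. [13], is
$$\tau^{q-1}\|T\|^q<\mu_0:=q/\kappa_q. \tag{1.2}$$

López et al. [7] avoided computing $\|T\|$ by choosing the step from the residual. Promkam et al. [9] combined a rule of this kind with inertia [1] and with summable step-size increments, a device also found in [6]. Their parameter $\mu$ replaces the left side of (1.2). They proved weak convergence for $\mu<\mu_0$ when the duality mapping of $E$ is weakly sequentially continuous.

We ask how much larger $\mu$ can be. In a Hilbert space with $p=2$, we have $\mu_0=2$, and a reflection of the line already prevents convergence at $\mu=2$. In $\ell_p^d$ with $p>2$, the number $\mu_0$ is again independent of $d$. The true threshold, however, depends on both the dimension and the problem class.

Our results are as follows. In (1)–(3), $E=\ell_p^d$ with $p>2$ and $d\ge2$, and the relaxation parameters lie in $[\alpha,1]$ for some $\alpha>0$.

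1. Both algorithms of [9] converge on every consistent SFP if $\mu<\mu_0(1+c\alpha/d)$, where $c=c(p)>0$. If $C=E$, it suffices that $\mu<\mu_0(1+c\alpha d^{-1/(p-1)})$ (Theorem 3.4).
2. Both orders in $d$ are optimal. This is shown by periodic orbits for polyhedral problems, in any prescribed uniformly convex and smooth target space of dimension greater than $d$ (Theorem 4.1).
3. The order $d^{-1/(p-1)}$ is optimal even for $Tx=0$ with a suitable target space. Here the step is constant and the iterates grow geometrically (Theorem 4.2).
4. For the null-point problem with variable resolvent parameters, every $\mu>\mu_0$ can fail, in every $p$-uniformly convex and uniformly smooth space of dimension at least two (Theorem 4.3).

The closest work on longer Bregman steps that we know concerns relatively smooth minimization. There the admissible step involves a symmetry coefficient [2], which was studied for powers of norms in [8]. See [5] for a Polyak-type mirror step. Relative smoothness is unavailable here, because the Hessian of $\|\cdot\|_p^p$ degenerates on the coordinate hyperplanes. We know of no earlier determination of the dimension dependence in (1)–(3). One step of our proof uses an earlier iterate as a comparison point, an idea taken from last-iterate analyses of subgradient methods [12, 15].

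Section 2 contains the scalar estimates. Section 3 proves convergence beyond $\mu_0$, and Sect. 4 gives the matching examples.

## 2 Preliminaries

Let $p\ge2$ and $1/p+1/q=1$. Throughout, $E$ is $p$-uniformly convex and uniformly smooth, and $F$ is uniformly convex and smooth. The duality mappings $J$ and $J_F$ are the gradients of $\|\cdot\|^p/p$ on $E$ and $F$. The Bregman distance is
$$D(x,y)=\tfrac1p\|x\|^p+\tfrac1q\|Jy\|^q-\langle x,Jy\rangle .$$
We take $\kappa_q$ to be the least constant in Xu's inequality [14] on $E^*$:
$$\|\xi-h\|^q\le\|\xi\|^q-q\langle J^{-1}\xi,h\rangle+\kappa_q\|h\|^q.$$
Equivalently, $\mu_0=q/\kappa_q$ is the largest constant for which
$$\mu_0D(x,y)\le\|Jx-Jy\|^q\qquad(x,y\in E). \tag{2.1}$$

Write $P_Q$ for the metric projection, and $\Pi_Cy$ for the minimizer of $D(\cdot,y)$ on $C$. We use the standard relations (see [9, 11])
$$D(v,y)=D(v,x)+D(x,y)-\langle x-v,Jx-Jy\rangle, \tag{2.2}$$
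$$D(v,\Pi_Cy)\le D(v,y)-D(\Pi_Cy,y)\qquad(v\in C), \tag{2.3}$$
$$\langle P_Qy-y',J_F(y-P_Qy)\rangle\ge0\qquad(y'\in Q). \tag{2.4}$$
If $Jx=(1-a)Ju+aJz$, two applications of (2.2) give
$$D(v,x)=(1-a)[D(v,u)-D(x,u)]+a[D(v,z)-D(x,z)]. \tag{2.5}$$

For the rest of this section, let $p>2$ and $E=\ell_p^d$. **Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$.** Put
$$\varphi(a)=|a|^{q-1}\operatorname{sgn}a,\qquad b(a,a')=\frac{|a'|^q-|a|^q}{q}+(a-a')\varphi(a),$$
$$\Psi(s)=b(s,s-1)=\varphi(s)-\int_{s-1}^s\varphi .$$
Then
$$D(x,y)=\sum_i b\big((Jx)_i,(Jy)_i\big),\qquad b(a,a')=|a-a'|^q\,\Psi\Big(\frac a{a-a'}\Big)\quad(a\ne a'). \tag{2.6}$$
For $t\in\{q,2\}$, let $\chi(a)=|a|^{q/t}\operatorname{sgn}a$, acting coordinatewise on vectors. The next lemma records classical facts about the best constant in Xu's inequality and about the Mazur map, in the form we need.

**Lemma 2.1.**

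(i) *The function $\Psi$ tends to zero at $\pm\infty$ and has a unique maximizer $\sigma$. Moreover,*
$$0<\sigma<\tfrac12,\qquad \Psi(\sigma)=1/\mu_0,\qquad \varphi(\sigma)-\varphi(\sigma-1)=q/\mu_0 .$$

(ii) *For $(a,a')\neq(0,0)$,*
$$b(a,a')\asymp|\chi(a)-\chi(a')|^2\big(|\chi(a)|+|\chi(a')|\big)^{t-2}.$$

*Proof.* (i) The limits follow from $0\le\Psi(s)\le\varphi(s)-\varphi(s-1)$. For $s\ne0$,
$$\Psi'(s)=\varphi'(s)-\int_{s-1}^s\varphi'.$$
This is positive for $s<0$ and negative for $s\ge1$. On $(0,1)$,
$$s^{2-q}\Psi'(s)=q-1-\big[s+s^{2-q}(1-s)^{q-1}\big].$$
The bracket is concave, equals $0$ at $s=0$, and equals $1$ at $s=1/2$ and $s=1$. It therefore crosses $q-1$ exactly once, at a point $\sigma<1/2$. By (2.6), $\Psi(\sigma)=1/\mu_0$. The last assertion follows from the identity $q\Psi(s)=\varphi(s)-\varphi(s-1)+s\Psi'(s)$.

(ii) Both sides are homogeneous of degree $q$. On the unit circle they are continuous, and positive off the diagonal. By Taylor's formula, their ratio has a positive finite limit at the two diagonal points. ∎

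Taking $t=2$ gives $D(x,y)\asymp\|\chi(Jx)-\chi(Jy)\|_2^2$. Together with the $p$-uniform convexity of $\ell_p$, this yields
$$D(x,y)\asymp D(y,x),\qquad D(x,z)\lesssim D(x,y)+D(y,z),\qquad \|x-y\|^p\lesssim D(x,y). \tag{2.7}$$

Define the scalar defect in (2.1) by
$$\delta(a,a')=|a-a'|^q/\mu_0-b(a,a')\ge0.$$
Since $\sigma<1/2$, a move $a\to a'$ with relatively small defect increases the absolute value. The following lemma shows that such moves cannot cancel one another.

**Lemma 2.2.** *Let $a_k,\dots,a_N$ and $a'_k,\dots,a'_{N-1}$ be real numbers, and put*
$$H_n=|a_n-a_n'|^{q/t},\qquad \rho_n=\delta(a_n,a_n')^{1/t}+|\chi(a_{n+1})-\chi(a_n')|.$$
*Then*
$$\sum_{n=k}^{N-1}H_n\lesssim b(a_k,a_N)^{1/t}+\sum_{n=k}^{N-1}\rho_n .$$

*Proof.* Write $X_n=\chi(a_n)$, $Y_n=\chi(a'_n)$, $V=\sum H_n$ and $R=\sum\rho_n$. Since $q/t\le1$,
$$|X_n-Y_n|\le2H_n,\qquad H_n\le|X_n|+|Y_n|.$$
Fix $\lambda=\lambda(p)$ with $1<\lambda<(1-\sigma)/\sigma$. Call $n$ *expanding* if $|a'_n|>\lambda|a_n|$.

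If $n$ is expanding, then $|X_n|+|Y_n|\lesssim|Y_n|-|X_n|$. Hence
$$H_n\lesssim|Y_n|-|X_n|,\qquad |X_n|\lesssim H_n .$$
If $n$ is not expanding, then $H_n\lesssim\rho_n$. This is trivial for $a_n=a_n'$. Otherwise $s=a_n/(a_n-a_n')$ satisfies $|s-1|\le\lambda|s|$, which keeps it outside a fixed neighborhood of $\sigma$. Lemma 2.1(i) and (2.6) then give $\delta(a_n,a'_n)\gtrsim H_n^t$.

In both cases $c_0H_n\le|X_{n+1}|-|X_n|+K_0\rho_n$, with positive constants depending only on $p$. Summing gives
$$c_0V\le|X_N-X_k|+K_0R.$$
We may assume that $V$ exceeds a sufficiently large multiple of $R$, since otherwise the lemma holds. Then $|X_N-X_k|\gtrsim V$, and some index $j$ is expanding. Now $|X_j|\lesssim V$, and the total variation of $(X_n)$ is at most $2V+R$. Thus $|X_k|+|X_N|\lesssim V$. Since $t\le2$, Lemma 2.1(ii) gives $b(a_k,a_N)\gtrsim V^2V^{t-2}=V^t$. ∎

## 3 Main results

We first recall the algorithms of [9]. Assume that $\Omega\ne\emptyset$ and $T\ne0$, and fix $\alpha\in(0,1]$. The parameters satisfy:

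- (C1) $\tau_1>0$, $\mu>0$, $\beta\in(0,1)$ and $\alpha_n\in[\alpha,1]$;
- (C2) the sequences $s_n\ge0$ and $\beta_n>0$ are summable;
- (C3) $r_n>0$ and $\liminf r_n>0$.

The numbers $r_n$ are denoted by $\mu_n$ in [9]. Let $R_\tau=(J+\tau A)^{-1}J$, and define the metric resolvent $Q_r$ by $J_F(y-Q_ry)\in rBQ_ry$. For an SFP, $R_\tau=\Pi_C$ and $Q_r=P_Q$.

Starting from $x_0,x_1\in E$, both algorithms compute
$$\begin{aligned}
Ju_n&=Jx_n+\omega_n, & w_n&=(I-Q_{r_n})Tu_n,\\
h_n&=\tau_nT^*J_Fw_n, & Jy_n&=Ju_n-h_n,\\
z_n&=R_{\tau_n}y_n, & Jx_{n+1}&=(1-\alpha_n)Ju_n+\alpha_nJz_n,
\end{aligned}$$
and
$$\tau_{n+1}=\min\Big\{\Big(\frac{\mu\|w_n\|^p}{\|T^*J_Fw_n\|^q}\Big)^{1/(q-1)},\ \tau_n+s_n\Big\}. \tag{3.1}$$
The first entry is omitted if its denominator vanishes. The algorithms differ in the inertial term, where $0\le\theta_n\le\beta$.

**Algorithm 1.** Take $\omega_n=\theta_n(Jx_n-Jx_{n-1})$, subject to
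$$\theta_n\max\{\|Jx_n-Jx_{n-1}\|^q,\ D(x_n,x_{n-1})\}\le\beta_n.$$

**Algorithm 2.** Take $\omega_n=\theta_n(Jx_{n-1}-Jx_n)$, subject to
$$\theta_n\|Jx_n-Jx_{n-1}\|\le\beta_n.$$

**Remark 3.1.** In both cases $\sum\|\omega_n\|^q<\infty$. For every $\mu>0$, the steps converge to a positive limit, as in [9, Lemma 3.3]. Indeed, $\tau_{n+1}\le\tau_n+s_n$, and the first entry in (3.1) is at least $(\mu/\|T\|^q)^{1/(q-1)}$. In particular, the steps are constant if $s_n\equiv0$ and $\tau_1^{q-1}\|T\|^q\le\mu$.

For the rest of this section, consider an SFP in $E=\ell_p^d$ with $p>2$. Set
$$t=q\quad\text{if }C=E,\qquad t=2\quad\text{otherwise}.$$
Suppose that $\mu<(1+\varepsilon)\mu_0$ with $0<\varepsilon\le1$, and put $m_n=\tau_n\|w_n\|^p$. By (3.1) and Remark 3.1, there is $n_0$ such that
$$\|h_n\|^q\le(1+\varepsilon)\mu_0m_n,\qquad \tau_n\le2\tau_k\qquad(n,k\ge n_0). \tag{3.2}$$
For $n\ge n_0$, define
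$$\begin{aligned}
\Delta_n={}&\big[(1+\varepsilon)m_n-D(u_n,y_n)\big]+D(z_n,y_n)\\
&+D(x_{n+1},z_n)+(1-\alpha_n)D(x_{n+1},u_n).
\end{aligned}$$
The bracket is a sum of nonnegative terms, namely
$$\Big((1+\varepsilon)m_n-\frac{\|h_n\|^q}{\mu_0}\Big)+\sum_i\delta\big((Ju_n)_i,(Jy_n)_i\big). \tag{3.3}$$
By (2.2), (2.3) and (2.5), every $v\in C$ satisfies
$$D(v,x_{n+1})\le D(v,u_n)+\alpha_n\big[(1+\varepsilon)m_n-\langle u_n-v,h_n\rangle-\Delta_n\big]. \tag{3.4}$$
For $v\in\Omega$, (2.4) gives $\langle u_n-v,h_n\rangle\ge m_n$. Therefore
$$D(v,x_{n+1})\le D(v,u_n)+\alpha_n(\varepsilon m_n-\Delta_n). \tag{3.5}$$

The last term may be positive. We shall show that, for suitable $\varepsilon$, the terms $\Delta_n$ dominate after summation. Put
$$\Delta_n'=\Delta_n+\|\omega_{n+1}\|^q,\qquad M_n=m_n+\Delta'_n .$$

**Lemma 3.2.** *There are $\varepsilon_0,K_1>0$, depending only on $p$, with the following property. If $\varepsilon\le\varepsilon_0$, $L\in\mathbb N$ and $n_0\le k<N\le k+2L$, then*
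$$\sum_{n=k}^{N-1}M_n+d^{1-t}\Big(\sum_{n=k}^{N-1}M_n^{1/t}\Big)^t\le K_1\Big(LM_k+L^{t-1}\sum_{n=k}^{N-1}\Delta_n'\Big). \tag{3.6}$$

*Proof.* All sums over $n$ run from $k$ to $N-1$. Form nonnegative vectors $H_n,\rho_n\in\mathbb R^d$ by applying the definitions in Lemma 2.2 to $a_n=(Ju_n)_i$ and $a_n'=(Jy_n)_i$ in each coordinate. Put
$$P=L^{t-1}\sum\Delta_n',\qquad W=\Big\|\sum H_n\Big\|_t^t+P.$$
Hölder's inequality gives $\sum(\Delta'_n)^{1/t}\lesssim P^{1/t}$.

*Step 1: the left side of (3.6) is $\lesssim W$.* We have $\|H_n\|_t^t=\|h_n\|^q$, so (3.3) gives $M_n\lesssim\|H_n\|_t^t+\Delta'_n$. Since the vectors $H_n$ are nonnegative,
$$\sum\|H_n\|_t^t\le\Big\|\sum H_n\Big\|_t^t,\qquad
\sum\|H_n\|_t\le\Big\|\sum H_n\Big\|_1\le d^{1-1/t}\Big\|\sum H_n\Big\|_t .$$
Thus $\sum M_n\lesssim W$ and $\sum M_n^{1/t}\lesssim d^{1-1/t}W^{1/t}$.

*Step 2: $W\lesssim D(u_k,u_N)+P$.* We claim that $\|\rho_n\|_t^t\lesssim\Delta'_n$. The terms involving $\delta$ are controlled by (3.3). For $t=2$, the remaining terms satisfy
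$$\|\chi(Ju_{n+1})-\chi(Jy_n)\|_2^2\lesssim D(z_n,y_n)+D(x_{n+1},z_n)+D(x_{n+1},u_{n+1})\lesssim\Delta_n',$$
by (2.7) and (2.1). For $t=q$, we have $z_n=y_n$ and
$$Ju_{n+1}-Jy_n=(1-\alpha_n)h_n+\omega_{n+1}.$$
Use (3.3), and then (2.7) with the intermediate point $x_{n+1}$, to obtain
$$(1-\alpha_n)^q\|h_n\|^q\le\mu_0(1-\alpha_n)\big(D(u_n,z_n)+\Delta_n\big)\lesssim\Delta_n.$$
This proves the claim. Lemma 2.2 and Minkowski's inequality now give
$$\Big\|\sum H_n\Big\|_t\lesssim D(u_k,u_N)^{1/t}+\sum\|\rho_n\|_t\lesssim D(u_k,u_N)^{1/t}+P^{1/t}.$$

*Step 3: comparison with $z_k$.* By (2.7),
$$\|u_k-z_k\|^p\lesssim D(z_k,u_k)\lesssim D(z_k,y_k)+D(u_k,y_k)\lesssim M_k. \tag{3.7}$$
By (2.4) and (3.2),
$$\langle u_n-u_k,h_n\rangle\ge\tau_n\langle w_n-w_k,J_Fw_n\rangle\ge m_n-m_n^{1/q}(2m_k)^{1/p}.$$
Since $\|h_n\|\lesssim m_n^{1/q}$, these estimates imply
$$m_n-\langle u_n-z_k,h_n\rangle\lesssim m_n^{1/q}M_k^{1/p}.$$
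Also, (2.2) gives
$$D(z_k,u_{n+1})\le D(z_k,x_{n+1})+\|u_{n+1}-z_k\|\,\|\omega_{n+1}\|.$$
Let $G=\max_{k\le n\le N}D(z_k,u_n)$. Apply (3.4) with $v=z_k\in C$ and sum. This yields
$$G\lesssim M_k+\varepsilon\sum m_n+M_k^{1/p}\sum m_n^{1/q}+G^{1/p}\sum\|\omega_{n+1}\|.$$
As $t\ge q$, we have $(\sum\|\omega_{n+1}\|)^q\lesssim P$. Hölder's and Young's inequalities, together with Step 1, give
$$G\lesssim M_k+\varepsilon W+(LM_k)^{1/p}W^{1/q}+P.$$
Step 2 and (2.7) show that $W\lesssim G+P$. If $\varepsilon_0$ is small enough, the term $\varepsilon W$ can be absorbed. A further use of Young's inequality gives $W\lesssim LM_k+P$, and Step 1 completes the proof. ∎

**Lemma 3.3.** *If $\varepsilon\le\varepsilon_0$, there are $K_2=K_2(p)$ and a finite number $\Lambda$, independent of $N$, such that*
$$\sum_{n=n_0}^{N-1}m_n\le\Lambda+K_2d^{t-1}\sum_{n=n_0}^{N-1}\Delta_n\qquad(N>n_0).$$

*Proof.* Choose an integer $K=K(p)\ge1$ with $K^{q-1}\ge2K_1$, and set $L=Kd$. Divide the indices into blocks
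$$I_j=\{n_0+jL,\dots,n_0+(j+1)L-1\},\qquad j\ge0.$$
Let $k_j$ minimize $M_n$ on $I_j$, and put $\lambda_j=LM_{k_j}$. By enlarging $\Lambda$, it suffices to treat $N-1\in I_l$ with $l\ge1$. Define
$$P_j=L^{t-1}\sum_{n\in I_j\cup I_{j+1},\ n<N}\Delta_n'.$$

For $j\le l-2$, apply Lemma 3.2 from $k_j$ to the end of $I_{j+1}$. The second term on the left of (3.6) is at least
$$d^{1-t}L^tM_{k_{j+1}}=K^{t-1}\lambda_{j+1}\ge2K_1\lambda_{j+1}.$$
Hence $\lambda_{j+1}\le(\lambda_j+P_j)/2$, and so
$$\sum_{j<l}\lambda_j\le2\lambda_0+\sum_{j<l}P_j.$$
For each $j<l$, the first term on the left of (3.6) gives
$$\sum_{n\in I_{j+1},\ n<N}M_n\le K_1(\lambda_j+P_j).$$
Every index occurs in at most two of the sums $P_j$. Consequently,
$$\sum_{n=n_0}^{N-1}M_n\le\sum_{n\in I_0}M_n+2K_1\lambda_0+4K_1(Kd)^{t-1}\sum_{n=n_0}^{N-1}\Delta_n'.$$
Since $\sum\|\omega_n\|^q<\infty$, the lemma follows with $K_2=4K_1K$. ∎

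**Theorem 3.4.** *For every $p>2$ there is $c=c(p)>0$ with the following property. Consider a consistent SFP in $E=\ell_p^d$, and assume* (C1)–(C3). *Algorithms 1 and 2 converge to a solution if*
$$\mu<\mu_0\big(1+c\alpha d^{-1}\big).$$
*If $C=E$, they converge to a solution under the weaker condition*
$$\mu<\mu_0\big(1+c\alpha d^{-1/(p-1)}\big).$$

*Proof.* Note that $q-1=1/(p-1)$. Take $\varepsilon=c\alpha d^{1-t}$, where $c\le\min\{1,\varepsilon_0,1/(2K_2)\}$. One more restriction on $c$ is imposed below. Fix $v\in\Omega$ and put
$$\Phi_n=D(v,x_n),\qquad \pi_n=[D(v,u_n)-\Phi_n]_+ .$$
Summing (3.5) and using Lemma 3.3, we obtain
$$\Phi_N+\frac\alpha2\sum_{n=n_0}^{N-1}\Delta_n\le\Phi_{n_0}+\varepsilon\Lambda+\sum_{n=n_0}^{N-1}\pi_n. \tag{3.8}$$
We show that $\sum\pi_n<\infty$. By (2.2),
$$D(v,u_n)-\Phi_n=D(x_n,u_n)+\langle x_n-v,\omega_n\rangle. \tag{3.9}$$

For Algorithm 2, this gives $\pi_n\lesssim\beta_n^q+\beta_n\Phi_n^{1/p}$. By (3.8), the running maximum of $\Phi_n$ is at most a constant plus a constant multiple of its $p$th root. It is therefore bounded, and $\sum\pi_n<\infty$.

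For Algorithm 1, the last term of (3.9) equals $\theta_n(\Phi_n-\Phi_{n-1}+D(x_n,x_{n-1}))$. Thus
$$\pi_{n+1}\le\theta_{n+1}[\Phi_{n+1}-\Phi_n]_++(1+\mu_0^{-1})\beta_{n+1}. \tag{3.10}$$
Applying (2.7) along $u_n,x_n,x_{n+1},z_n,y_n$ gives
$$m_n\le\Delta_n+D(u_n,y_n)\lesssim\Delta_n+D(x_{n+1},x_n)+\beta_n .$$
After decreasing $c=c(p)$, we therefore have $\varepsilon m_n-\Delta_n\le D(x_{n+1},x_n)+\beta_n$. By (3.5),
$$[\Phi_{n+1}-\Phi_n]_+\le\pi_n+D(x_{n+1},x_n)+\beta_n.$$
Substituting into (3.10) and using the rule for $\theta_{n+1}$ yields
$$\pi_{n+1}\le\beta\pi_n+\beta_n+(2+\mu_0^{-1})\beta_{n+1}.$$
Since $\beta<1$, we again get $\sum\pi_n<\infty$.

Now (3.8) and Lemma 3.3 show that $\sum\Delta_n$ and $\sum m_n$ are finite. By (3.5), $\Phi_{n+1}\le\Phi_n+\pi_n+\varepsilon m_n$. Hence $D(v,x_n)$ converges for every $v\in\Omega$, and $(x_n)$ is bounded. Moreover, $w_n\to0$, $u_n-x_n\to0$, and $u_n-z_n\to0$ by (3.7). Any cluster point $\bar x$ thus belongs to $\Omega$. The convergent sequence $D(\bar x,x_n)$ has a subsequence tending to zero, so $x_n\to\bar x$. ∎

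## 4 Examples and sharpness results

In all the examples, $\theta_n=0$ and $\alpha_n=1$. These choices are admissible and make the two algorithms coincide. The initial step $\tau=\tau_1>0$ is arbitrary.

The first two constructions use the same orbit. Let $E=\ell_p^d$ with $p>2$ and $d\ge2$. Index the unit vectors $e_j$ modulo $d$, let $Se_j=e_{j+1}$, and write $\mathbf 1=\sum e_j$. Define
$$\xi=(\sigma-j/d)_{j=0}^{d-1},\qquad x^\circ=J^{-1}\xi,\qquad
\bar\varphi=\frac1d\sum_{j=0}^{d-1}\varphi(\xi_j),\qquad \gamma=\varphi(\sigma)-\bar\varphi .$$
Then
$$S\xi=\xi-e_0+\mathbf 1/d. \tag{4.1}$$
Thus one coordinate makes the extremal move $\sigma\to\sigma-1$, and a small common drift restores the profile up to a shift.

The number $\bar\varphi$ is a right Riemann sum of an increasing function. It exceeds $\int_{\sigma-1}^\sigma\varphi$ by at most $(\varphi(\sigma)-\varphi(\sigma-1))/d$. Lemma 2.1(i) and a direct calculation give
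$$\gamma\ge\frac{d-q}{\mu_0d},\qquad \|e_0-\mathbf 1/d\|_q^q\le1+d^{1-q}. \tag{4.2}$$

**Theorem 4.1.** *Let $E=\ell_p^d$ with $p>2$ and $d\ge2$, and let $F$ be uniformly convex and smooth with $\dim F>d$. In each of the following cases there is a consistent SFP, with $Q$ a polyhedron, on which the algorithms have an orbit of period $d$ containing no solution:*

(i) *$\mu\ge\mu_0\,\dfrac d{d-q}$, with $C$ a hyperplane;*

(ii) *$\mu\ge\mu_0(1+d^{1-q})\,\dfrac d{d-q}$, with $C=E$.*

*The orbit is the same for every choice of $(s_n)$.*

*Proof.* In case (i), take $h=e_0$ and $C=\{x:\langle x,\mathbf 1\rangle=d\bar\varphi\}$. In case (ii), take $h=e_0-\mathbf 1/d$. Put $v=\bar\varphi\mathbf 1\in C$. In both cases,
$$\langle S^jx^\circ-v,S^kh\rangle=\varphi(\xi_{k-j})-\bar\varphi. \tag{4.3}$$
This equals $\gamma$ if $k=j$ modulo $d$, and is strictly smaller otherwise. Set $m=\|h\|^q/\mu$ and $g=(m/\tau)^{1/p}$. By (4.2), $0<m\le\gamma$.

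Choose an injective linear map $T_0:E\to F$ and a unit functional $\psi$ vanishing on its range. Choose also $\tilde h_k\in F^*$ with $T_0^*\tilde h_k=S^kh$. For small $\eta>0$, there are $a_k>0$ such that
$$\psi_k=a_k\psi+\eta\tilde h_k$$
has norm one. Let $f_k=J_F^{-1}\psi_k$. As $\eta\to0$, every $\psi_k$ tends to $\psi$, and hence
$$\langle f_j,\psi_k\rangle=1+\langle f_j,\psi_k-\psi_j\rangle\to1.$$
Define
$$T=\frac g{m\eta}T_0,\qquad
Q=\Big\{y:\langle y-Tv,\psi_k\rangle\le\frac gm(\gamma-m)\text{ for all }k\Big\}.$$
Then $Tv\in Q$ and $T^*\psi_k=(g/m)S^kh$. Furthermore,
$$\langle TS^jx^\circ-gf_j-Tv,\psi_k\rangle=\frac gm\big(\langle S^jx^\circ-v,S^kh\rangle-m\langle f_j,\psi_k\rangle\big).$$
By (4.3), for small $\eta$ each point $TS^jx^\circ-gf_j$ lies in $Q$, with the $j$th constraint active. The functional $J_F(gf_j)=g^{p-1}\psi_j$ is an outer normal to $Q$ there. This point is therefore $P_QTS^jx^\circ$.

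Suppose that $x_n=S^jx^\circ$ and $\tau_n=\tau$. We have shown that $w_n=gf_j\neq0$ and $h_n=S^jh$. Since $\|h_n\|^q=\mu\tau\|w_n\|^p$, the first entry in (3.1) equals $\tau$, so $\tau_{n+1}=\tau$.

In case (ii), (4.1) gives $x_{n+1}=S^{j+1}x^\circ$. In case (i), this point belongs to $C$, and $JS^{j+1}x^\circ-Jy_n=\mathbf 1/d$ is normal to $C$. It is therefore $\Pi_Cy_n=x_{n+1}$. Starting at $x_1=x^\circ$ proves the theorem. ∎

**Theorem 4.2.** *Let $p>2$, let $d\ge d_0(p)$ be sufficiently large, and suppose that*
$$\mu>\mu_0(1+d^{1-q})\frac d{d-q}.$$
*There are $\nu\in(2,\infty)$ and a linear map $T:\ell_p^d\to\ell_\nu^d$ with $\tau^{q-1}\|T\|^q<\mu$ for which iteration (1.1), with $C=E$ and $Q=\{0\}$, has a geometrically growing orbit. This is also an orbit of both algorithms with $s_n\equiv0$.*

*Proof.* For $\lambda\ge1$, put $h=\xi-\lambda S\xi$ and $g_k=\langle x^\circ,S^kh\rangle$. First let $\lambda=1$. Then $g_0=\gamma>g_k$ for $k\ne0$. As $d\to\infty$, we have $\gamma\to\Psi(\sigma)$, while
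$$-g_k\le\bar\varphi-\varphi(\sigma-1)\longrightarrow\Psi(1-\sigma)<\Psi(\sigma).$$
Together with (4.2), this shows that for $d\ge d_0(p)$,
$$g_0>\max_{k\ne0}|g_k|,\qquad \|h\|^q<\mu g_0. \tag{4.4}$$
By continuity, we may fix $\lambda>1$ for which (4.4) still holds.

Define $(Ux)_k=\langle x,S^kh\rangle$. Then $U$ commutes with $S$, $Ux^\circ=g$ and $U^*e_0=h$. Choose a closed ball $\mathcal B$ about $g$ on which $w_0>\max_{k\ne0}|w_k|$. For $w\in\mathcal B$, let $Z_\nu(w)$ be the circulant matrix with
$$Z_\nu(w)e_0=\big(|w_k/w_0|^{\nu-1}\operatorname{sgn}w_k\big)_k .$$
This vector is a positive multiple of $J_Fw$ for $F=\ell_\nu^d$. Also, $Z_\nu(w)\to I$ uniformly on $\mathcal B$ as $\nu\to\infty$.

For large $\nu$, the continuous map $w\mapsto(Z_\nu(w)^{-1})^*g$ therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $w$. The operator $T_\nu=(Z_\nu(w)^{-1})^*U$ commutes with $S$ and satisfies
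$$T_\nu x^\circ=w,\qquad T_\nu^*Z_\nu(w)e_0=h.$$
Hence a positive multiple $T$ of $T_\nu$ satisfies $\tau T^*J_FTx^\circ=h$. Pairing with $x^\circ$ gives $\tau\|Tx^\circ\|^p=g_0$.

As $\nu\to\infty$, we have $\|T_\nu\|\to\|U\|_{\ell_p\to\ell_\infty}=\|h\|_q$ and $\|w\|_\nu\to g_0$. Consequently,
$$\tau^{q-1}\|T\|^q=\Big(\frac{g_0\|T_\nu\|^p}{\|w\|_\nu^p}\Big)^{q-1}\longrightarrow\frac{\|h\|^q}{g_0}<\mu.$$
Fix a sufficiently large $\nu$ and start at $x_1=x^\circ$. The first step gives $Jx_2=\xi-h=\lambda S\xi$. By homogeneity and shift invariance,
$$Jx_{n+1}=\lambda^nS^n\xi\qquad(n\ge0).$$
The last assertion follows from Remark 3.1. ∎

For the general null-point problem, the resolvent parameter can almost switch off the forward step while $A$ moves the iterate back to an extremal position. Two dimensions then suffice.

**Theorem 4.3.** *Let $p\ge2$, and let $E$ be $p$-uniformly convex and uniformly smooth with $\dim E\ge2$. For every $\mu>\mu_0$, there are a consistent split common null-point problem with $F=\mathbb R$, a sequence $(r_n)$ taking two positive values, and a starting point for which the algorithms, with $s_n\equiv0$, do not converge weakly to a solution.*

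*Proof.* By the optimality of (2.1), there are $x\ne y$ such that
$$h=Jx-Jy,\qquad m:=\|h\|^q/\mu<D(x,y).$$
Choose $v$ with $\langle x-v,h\rangle=m$. By (2.2), $D(v,y)>D(v,x)$. Take $h'\in E^*$ independent of $h$, and for $\zeta\in\mathbb R^2$ set
$$X(\zeta)=J^{-1}(Jx+\zeta_1h+\zeta_2h'),\qquad V(\zeta)=D(v,X(\zeta)).$$
The function $V$ is $C^1$, strictly convex and coercive, with
$$\nabla V=\big(\langle X-v,h\rangle,\langle X-v,h'\rangle\big).$$
We have $V(-1,0)>V(0)$ and $\partial_1V(0)=m$. In particular, the minimizer $\zeta^*$ of $V$ is not $0$.

Choose $\lambda>0$ with $\tau\lambda^pm^{p-1}=1$. For $\varepsilon,\eta>0$, define
$$Az=\varepsilon\big(\langle z-v,h\rangle h'-\langle z-v,h'\rangle h\big),\qquad
Tz=\lambda\langle z,h\rangle,\qquad B=\eta\,\partial|\cdot-Tv|.$$
Both $A$ and $B$ are maximal monotone, and $v\in\Omega$. Since $\tau^{q-1}\|T\|^q=\mu$, the steps remain equal to $\tau$.

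The iteration preserves $X(\mathbb R^2)$. Its forward step subtracts
$$\operatorname{sgn}(\partial_1V(\zeta))\min\big\{|\partial_1V(\zeta)/m|^{p-1},\ \tau\lambda r_n\eta\big\} \tag{4.5}$$
from $\zeta_1$. Its resolvent step $\mathcal R$ is determined by
$$\zeta-\mathcal R\zeta=\tau\varepsilon\,(-\partial_2V,\partial_1V)(\mathcal R\zeta). \tag{4.6}$$
This displacement is orthogonal to $\nabla V(\mathcal R\zeta)$, so $V(\mathcal R\zeta)<V(\zeta)$ unless $\zeta=\zeta^*$. The map $\mathcal R$ is locally bounded and has a closed graph, so it is continuous.

Choose a closed disc $Z$ about $(-1,0)$ on which $V>V(0)$. The untruncated forward step, given by the first entry in (4.5), sends $0$ to $(-1,0)$. Choose an open disc $\mathcal U$ about $0$ such that this step maps $\overline{\mathcal U}$ into the interior of $Z$, and $\partial_1V>m/2$ on $\mathcal U$. For small $\varepsilon$, the untruncated step followed by $\mathcal R$ maps $\mathcal U$ into $Z$.

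We claim that, for small $\varepsilon$, every $\mathcal R$-orbit starting in $Z$ enters $\mathcal U$. Fix $l$ with $V(\zeta^*)<l<V(0)$, and let $Y=\{l\le V\le\max_ZV\}$. Uniformly on this compact set, (4.6) and the local uniform continuity of $\nabla V$ give
$$|\zeta-\mathcal R\zeta|=O(\varepsilon),\qquad V(\zeta)-V(\mathcal R\zeta)=o(\varepsilon).$$
Moreover, by convexity,
$$\det(\mathcal R\zeta-\zeta^*,\ \zeta-\mathcal R\zeta)
=\tau\varepsilon\nabla V(\mathcal R\zeta)\cdot(\mathcal R\zeta-\zeta^*)
\ge\tau\varepsilon\big(V(\mathcal R\zeta)-V(\zeta^*)\big).$$
Thus every step from $Y$ turns about $\zeta^*$ in the same direction, through an angle between two positive multiples of $\varepsilon$.

For fixed $\varepsilon$, the decrease of $V$ has a positive minimum on $Y$. An orbit from $Z$ therefore reaches $\{V\le V(0)\}$, and on its first arrival $V=V(0)-o(\varepsilon)$. During the next $O(1/\varepsilon)$ steps it makes a full turn, while staying in $Y$ with $V=V(0)-o(1)$. One of these points has polar angle about $\zeta^*$ within $O(\varepsilon)$ of that of $0$. Since $V$ is strictly increasing on rays from $\zeta^*$, the point $0$ is determined by its angle and its value of $V$. By compactness, the point just found lies in $\mathcal U$ when $\varepsilon$ is small. This proves the claim.

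Fix such an $\varepsilon$. For $r_n=1$, the forward step (4.5) has length at most $\tau\lambda\eta$. By continuity and the compactness of $Z$, we can choose $\eta$ so small that the full iteration with $r_n=1$ also takes every point of $Z$ into $\mathcal U$ in finitely many steps. Then choose $r>1$ so large that (4.5) is untruncated on $\mathcal U$ when $r_n=r$.

Start at $x_1=x$. Set $r_n=r$ when $x_n\in X(\mathcal U)$, and $r_n=1$ otherwise. The orbit visits $X(\mathcal U)$ infinitely often, and at each visit $\langle x_n-v,h\rangle>m/2$. Every $z\in\Omega$ satisfies $\langle z-v,h\rangle=0$, so $(x_n)$ cannot converge weakly to a solution. ∎

We can now state the thresholds. For a class of consistent problems on $\ell_p^d$, its *threshold* is the supremum of the numbers $\bar\mu$ such that both algorithms converge to a solution for all $\mu<\bar\mu$. Convergence is required for every problem in the class, every $F$, all starting points and all admissible parameters, with $\alpha$ fixed. Write $\mu_{\rm NP}$, $\mu_{\rm SFP}$, $\mu_{\rm U}$ and $\mu_{\rm L}$ for the thresholds of null-point problems, SFPs, SFPs with $C=E$, and linear equations, respectively.

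**Corollary 4.4.** *For $p>2$, $d\ge2$ and $\alpha\in(0,1]$,*
$$\mu_{\rm NP}=\mu_0,\qquad
\frac\alpha d\lesssim\mu_{\rm SFP}-\mu_0\lesssim\frac1d,$$
$$\frac{\alpha}{d^{1/(p-1)}}\lesssim\mu_{\rm U}-\mu_0\le\mu_{\rm L}-\mu_0\lesssim\frac1{d^{1/(p-1)}}.$$

*Proof.* Theorems 3.6 and 3.9 of [9] give weak convergence for $\mu<\mu_0$ whenever $J$ is weakly sequentially continuous, which is automatic in finite dimensions. Together with Theorem 4.3, this proves the equality. The remaining bounds follow from Theorems 3.4, 4.1 and 4.2, except for the upper bound on $\mu_{\rm L}$ when $d<d_0(p)$.

In those dimensions, let $T$ be a coordinate functional, and take $Q=\{0\}$, $\tau=3$ and $s_n\equiv0$. If $\mu\ge3^{q-1}$, each step multiplies the corresponding coordinate of $Jx_n$ by $-2$. Thus $\mu_{\rm L}\le3^{q-1}$, which suffices. ∎

**Remark 4.5.** For $p=3$, the exponent used in [9, Problem 4.1], we have $\sigma=(2-\sqrt2)/4$ and $\mu_0=1.14805\ldots$. In dimension $2048$, for example, our results give $\mu_0<\mu_{\rm SFP}<1.1489$. The examples of Theorems 4.1 and 4.2 extend to $\ell_p$ by composition with the projection onto the first $d$ coordinates. Letting $d\to\infty$ shows that, in $\ell_p$ with $p>2$, no larger constant can replace $\mu_0$ in (1.2) for all target spaces, even for linear equations.

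## 5 Conclusions

In $\ell_p^d$ with $p>2$ and $d\ge2$, and with a fixed lower bound on the relaxation, the step-size range of [9] can be enlarged by exactly the order $1/d$ for split feasibility. Without a domain constraint, the exact order is $d^{-1/(p-1)}$. For null-point problems with variable resolvent parameters, the threshold is exactly $q/\kappa_q$.

We have not determined the leading constants in the two asymptotic orders, or the threshold for null-point problems with a constant resolvent parameter. The counterexamples use particular starting points and zero inertia, so they leave open whether a larger range is possible for almost every starting point or for a prescribed nonzero inertial rule.
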